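# A Sharp Burn-In Threshold for Infeasibility Proofs from xPIPG on Compact Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** On infeasible conic programs, the extrapolated proportional-integral projected gradient method (xPIPG) produces a proof of infeasibility as the limit of the differences of its dual iterates. We determine how long this takes in the worst case when the first $j$ iterations are discarded. We assume fixed step sizes, a zero initial multiplier, and a compact domain on which the constraint residual is at most $B$ and the objective varies by at most $V$. Let $\delta$ be the infeasibility margin, $\beta$ the dual step size and $\rho$ the extrapolation parameter. For $1\ll j\ll\delta^{-4}$, the threshold is $k=(1+o(1))B\delta^{-2}\sqrt{Vj/(\rho\beta)}$ iterations. Above it, the projected sum of the retained differences is a proof. Below it, every rule that sees only these differences and the primal iterates fails on some linear program with four variables. For $0<\sigma\le1$, testing the difference between iterate $k$ and an earlier iterate of index $\Theta(k^\sigma)$ has worst-case stopping time $\Theta(\delta^{-4/(2-\sigma)})$, even for the objective $\frac12\|z\|^2$. The dual iterate itself is a proof after $O(\delta^{-2})$ iterations.

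## I. Introduction

We consider conic programs of the form
$$
\text{minimize}\quad f(z):=\tfrac12z^\top Pz+q^\top z\qquad\text{subject to}\quad Hz-g\in\mathbb K,\quad z\in\mathbb D. \tag{1}
$$
Here $P$ is symmetric positive semidefinite, $\mathbb K\subseteq\mathbb R^m$ is a closed convex cone with polar $\mathbb K^\circ$, and $\mathbb D\subset\mathbb R^n$ is nonempty, convex and compact. A vector $w$ is a *proof of infeasibility*, or simply a *proof*, if
$$
w\in\mathbb K^\circ\quad\text{and}\quad\phi(w):=\min_{z\in\mathbb D}\,\langle Hz-g,w\rangle>0. \tag{2}
$$

Yu, Elango, Açıkmeşe and Topcu [1] introduced xPIPG, an extension of PIPG [2] that belongs to the family of relaxed primal-dual methods [3], [4]. They showed that the differences $w^{i+1}-w^i$ of its dual iterates converge, and that a nonzero limit is a proof. An analogous result holds for ADMM [5]. In their experiments, an infeasible run ends when one difference satisfies (2) up to a tolerance.

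This guarantee is asymptotic, and it uses one difference at a time. A natural attempt to improve it is to discard an initial transient, or *burn-in*, and then average or extrapolate the remaining differences. We determine what such procedures can achieve.

Most earlier quantitative work bounds the distance to the limiting difference, called the minimal displacement. The rates are $O(k^{-1/2})$ for differences [6] and $O(k^{-1})$ for normalized iterates [7], and [8] gives an accelerated scheme and a complexity lower bound. The closest work is that of Applegate, Díaz, Lu and Lubin [7], who already recommend testing normalized iterates alongside differences. These rates involve the distance to a point that attains the minimal displacement. For (1), such a point can be arbitrarily far away or fail to exist. Rates without attainment are known for the augmented Lagrangian method [9], and [10] studies the related problem of certifying unboundedness by gradient methods. Displacement vectors are used to separate ellipsoids in [11]. For a conditional gradient method, [12, Cor. 4.4] shows that every iterate separates two sets at distance $\delta$ after $O(\delta^{-4})$ steps. We know of no earlier bound that captures the cost of a burn-in.

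We prove three results for problems with uniformly bounded norms, diameter and objective range.

1. After a burn-in of length $j$, order $\sqrt j/\delta^2$ iterations suffice, and we identify the leading constant for $1\ll j\ll\delta^{-4}$ (Theorem 1). No constraint qualification or attainment assumption is needed.
2. No linear or nonlinear processing of the retained differences improves this constant, unless it has further access to the problem data (Theorem 2).
3. When the burn-in grows as a power of the iteration count, a single problem defeats the test at every iteration up to the matching order (Theorem 3). Every stopping-time exponent in $(2,4]$ occurs. The test in [1] has exponent four, and so does a test that discards only the first one percent of the run.

## II. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\pi_{\mathbb S}$ for the projection onto a closed convex set $\mathbb S$, and $\langle x,y\rangle_M=\langle x,My\rangle$. We let $f_{\min}=\min_{\mathbb D}f$ and call $\max_{\mathbb D}f-f_{\min}$ the *objective range*.

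The set $\mathbb S=\{Hz-g-\nu\mid z\in\mathbb D,\ \nu\in\mathbb K\}$ is closed and convex. Let
$$
r=Hz^\star-g-\nu^\star,\qquad z^\star\in\mathbb D,\quad\nu^\star\in\mathbb K,
$$
be its element of least norm. The *margin* $\delta=\|r\|$ is positive exactly when (1) is infeasible. The projection inequality gives
$$
\langle s-r,r\rangle\ge0\quad\text{for all }s\in\mathbb S. \tag{3}
$$
Varying $\nu$ in (3) shows that $r\in\mathbb K^\circ$ and $\langle r,\nu^\star\rangle=0$. Taking $\nu=0$ then shows that $\phi(r)=\delta^2$.

The function $\phi$ is concave and positively homogeneous, with Lipschitz constant $\max_{z\in\mathbb D}\|Hz-g\|$. For a sequence $w^i$ and integers $1\le j<k$, we let
$$
\mathbb W_{j,k}=\operatorname{span}\{w^{i+1}-w^i\mid j\le i<k\}.
$$

## III. Infeasibility detection after a burn-in

Starting from $\xi^0=\pi_{\mathbb D}[0]$ and $\eta^0=0$, xPIPG computes, for $i=1,2,\ldots$,
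$$
\begin{aligned}
z^i&=\pi_{\mathbb D}[\xi^{i-1}-\alpha(P\xi^{i-1}+q+H^\top\eta^{i-1})],\\
w^i&=\pi_{\mathbb K^\circ}[\eta^{i-1}+\beta(H(2z^i-\xi^{i-1})-g)],\\
\xi^i&=(1-\rho)\xi^{i-1}+\rho z^i,\qquad\eta^i=(1-\rho)\eta^{i-1}+\rho w^i.
\end{aligned}\tag{4}
$$
Our indices are one less than those of [1]. The following assumption is in force throughout.

**Assumption 1.** The numbers $\mu\ge0$ and $L,R,B,V,\alpha,\beta>0$ and $\rho\in[1,2)$ are fixed, with $B\le LR$ and $\alpha(\mu+\beta L^2)<1$.

Let $\mathcal C(\delta)$ be the class of problems (1), in all dimensions, that have margin $\delta>0$ and satisfy
$$
\|P\|\le\mu,\quad\|H\|\le L,\quad\operatorname{diam}\mathbb D\le R,\quad\max_{z\in\mathbb D}\|Hz-g\|\le B,\quad\max_{\mathbb D}f-f_{\min}\le V.
$$
We write $\tau=\rho\beta$. The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on the numbers in Assumption 1, and never on $\delta$, the dimension or the particular problem.

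The first lemma gives the convergence of the differences in [1, Thm. 1] a rate that is uniform over the class.

**Lemma 1.** For every problem in $\mathcal C(\delta)$ and all $i\ge1$, we have $\|w^{i+1}-w^i-\tau r\|\le C/\sqrt i$.

*Proof.* See Appendix A.

The second lemma bounds the accumulated error, with an explicit leading constant.

**Lemma 2.** For every problem in $\mathcal C(\delta)$ and all $k\ge1$,
$$
\|w^k-k\tau r\|\le\sqrt{\tau Vk}+Ck^{1/4},\qquad\phi(w^k)\ge k\tau\delta^2-C\delta\sqrt k-C. \tag{5}
$$

*Proof.* See Appendix B.

These estimates lead to our upper bound. Define
$$
k^\star(j)=\frac{B}{\delta^2}\sqrt{\frac{Vj}{\rho\beta}}. \tag{6}
$$

**Theorem 1.** Suppose that Assumption 1 holds, and let $\epsilon\in(0,1)$. There are a constant $C$ and an integer $j_0$, the latter depending also on $\epsilon$, such that the following hold for every $\delta>0$ and every problem in $\mathcal C(\delta)$.

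(a) If $k\ge C/\delta^2$, then $w^k$ is a proof.

(b) If $1\le j<k$ and $k\ge Ck^\star(j)$, then $\pi_{\mathbb K^\circ}[w^k-w^j]$ is a proof.

(c) If $j_0\le j<k$ and $k-\sqrt{jk}\ge(1+\epsilon)k^\star(j)$, then $\pi_{\mathbb K^\circ}[w^k-w^j]$ is a proof.

*Proof.* See Appendix C.

**Remark 1.** The factor $\sqrt j$ is caused by the objective. If $f$ is constant on $\mathbb D$, then (15) below gives $\|w^k-k\tau r\|\le C$. Hence $\phi(\pi_{\mathbb K^\circ}[w^k-w^j])\ge(k-j)\tau\delta^2-C$, and every window with $k-j\ge C/\delta^2$ yields a proof, wherever it starts. Pure feasibility problems therefore cannot show that (6) is necessary.

## IV. Worst-case examples

We call (1) a *box problem* if $\mathbb K=\{0\}$, the set $\mathbb D$ is a box containing the origin, and $P$ is $0$ or $I$. On a feasible box problem, $\phi\le0$ everywhere. We use three operations, whose properties follow directly from (4).

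- **Product.** Combine box problems block-diagonally. The iterates are concatenated, and $\|H\|$ is the largest norm of a block. The functions $\phi$, the objective ranges, and the squares of the diameters, maximal residuals and margins all add.
- **Scaling.** Multiply $\mathbb D$, $g$ and $q$ by $t>0$. The iterates are multiplied by $t$. The objective range and the values $\phi(w^k-w^j)$ are multiplied by $t^2$.
- **Idle variable.** Append a variable with range $[0,\bar z]$, column $a$ in $H$, and no linear cost. This adds $\bar z\min\{0,\langle a,w\rangle\}$ to $\phi(w)$. If the original iterates satisfy $\langle a,\eta^i\rangle\ge0$ for $0\le i<N$, then the new variable stays at zero and $w^1,\ldots,w^N$ do not change.

All infeasibility will come from one scalar problem, which has $q=0$:
$$
\mathcal I(\delta):\qquad\sqrt\delta\,z+\delta=0,\quad z\in[0,\sqrt\delta].
$$
Its margin is $\delta$ and its primal iterates stay at zero. Thus $w^{i+1}-w^i=\tau\delta$ for $i\ge1$. Moreover, $\phi(w)\le\delta w$ for all $w\in\mathbb R$.

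The other factors are feasible, and they hide this infeasibility through an idle variable. During the burn-in, one multiplier makes $\langle a,w^i\rangle$ large and positive. Afterwards a second multiplier slowly reduces it. The idle variable never moves, but every retained difference has the wrong sign on its column.

For linear programs, both multipliers come from the *ramp*
$$
\mathcal R(u,T,\ell):\qquad\text{minimize }-T\tau u^2z/\ell\quad\text{subject to }u(1+z/\ell)=0,\quad z\in[-\ell,0],
$$
where $u,\ell>0$ and $T$ is a positive integer. The ramp is feasible and has objective range $T\tau u^2$. Its iterates drift, make a quarter turn, and stop. Drift and rotation are the known local motions of primal-dual iterations on linear programs [13].

**Lemma 3.** Suppose that $b:=\alpha\beta u^2/\ell^2\le\frac12$. The iterates on $\mathcal R(u,T,\ell)$ satisfy the following.

(a) For $1\le i\le T$, we have $z^i=0$, $\eta^i=i\tau u$ and $w^i=(i-1)\tau u+\beta u$.

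(b) For $i\ge T$, we have $\eta^i\ge T\tau u$.

(c) The sequence $w^i$ is constant for $i\ge T+2+2/\sqrt b$.

*Proof.* See Appendix D.

**Lemma 4.** For each $\chi\in(0,1)$ there is $j_0$ with the following property. For all integers $j_0\le J<N$, there is a feasible box problem with $P=0$, three variables, two equations and objective range $V$ that satisfies
$$
\|H\|\le\chi L,\qquad\operatorname{diam}\mathbb D\le\chi R,\qquad\max_{\mathbb D}\|Hz-g\|\le\chi B.
$$
Its differences $w^{i+1}-w^i$ for $J\le i<N$ all equal one vector $\tau h$, and
$$
\phi(h)\le-\chi^5\,\frac{B\sqrt{VJ/\tau}}{N+\sqrt{JN}}. \tag{7}
$$

*Proof.* See Appendix D.

The same mechanism works for the strongly convex objective used in the experiments of [1].

**Lemma 5.** Suppose that $\mu\ge1$. There are $j_0$ and $c>0$ with the following property. For all integers $j_0\le J<N$, there is a feasible box problem with $P=I$, $q=0$, $\mathbb D\subseteq[-2,1]^3$ and $\|H\|\le L$ on which
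$$
\phi(w^k-w^j)\le-c\,(k-j)\sqrt J/N\qquad\text{whenever }J\le j<k\text{ and }N/2\le k\le N.
$$

*Proof.* See Appendix E.

We can now state the converse of Theorem 1(c).

**Theorem 2.** Suppose that Assumption 1 holds, and let $\epsilon\in(0,1)$. There is $j_0$, independent of $\delta$, such that the following hold whenever
$$
j_0\le j<k\quad\text{and}\quad k+\sqrt{jk}\le(1-\epsilon)k^\star(j).
$$

(a) The class $\mathcal C(\delta)$ contains a linear program with four bounded variables and three equations for which $\mathbb W_{j,k}$ contains no proof.

(b) It contains two such linear programs that have the same primal iterates and the same differences $w^{i+1}-w^i$ for $j\le i<k$, but no proof in common.

*Proof.* See Appendix F.

If $j\to\infty$ and $j\delta^4\to0$, then $j/k^\star(j)\to0$. In this regime, Theorems 1(c) and 2 place the threshold at $(1+o(1))k^\star(j)$. By Theorem 2(b), summing and projecting is asymptotically optimal among all maps from the primal iterates and the retained differences to a candidate proof. The leading term does not involve $\alpha$. For a given burn-in, extrapolation lowers it by the factor $\sqrt\rho<\sqrt2$.

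A solver stops at its first successful test. To bound this stopping time from below, we need one problem that defeats all earlier tests.

**Theorem 3.** Suppose that Assumption 1 holds, and let $\sigma,\kappa\in(0,1]$. There is $c>0$ such that, for all sufficiently small $\delta$, the class $\mathcal C(\delta)$ contains a box problem with $O(\log(1/\delta))$ variables on which
$$
\phi(w^k-w^j)\le-(k-j)\tau\delta^2\qquad\text{whenever }\kappa k^\sigma\le j<k\le c\,\delta^{-4/(2-\sigma)}. \tag{8}
$$
The problem can be chosen in either of the following forms.

(a) It is a linear program, and $\mathbb W_{j,k}$ contains no proof for any pair $(j,k)$ in (8).

(b) Provided that $\mu\ge1$, it has $P=I$ and $q=0$.

*Proof.* See Appendix G.

Consider a solver that tests $\pi_{\mathbb K^\circ}[w^k-w^{j(k)}]$ at each $k\ge2$, where $\kappa k^\sigma\le j(k)\le\min\{k^\sigma,k-1\}$. By Theorems 1(b) and 3, its worst-case stopping time on $\mathcal C(\delta)$ is
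$$
\Theta\big(\delta^{-4/(2-\sigma)}\big)\quad\text{as }\delta\to0.
$$
The test of [1, Sec. IV] is the case $j(k)=k-1$, for which $\sigma=1$. By (8), the lower bound persists for any tolerance up to $\tau\delta^2$. The choice $j(k)=\lceil k/100\rceil$ also has $\sigma=1$.

## V. Conclusions

On compact domains, discarding $j$ iterations of xPIPG raises the worst-case time to a proof of infeasibility to order $\sqrt j/\delta^2$. The leading constant is given by (6) when $1\ll j\ll\delta^{-4}$, and processing the remaining differences cannot recover the loss. A solver avoids it by also testing $w^k$, which is a proof after $O(\delta^{-2})$ iterations.

Our lower bounds are worst-case statements for fixed step sizes, and the examples depend on $\delta$ and on the windows. When $j$ is comparable to $k$, we determine the order but not the constant. We do not treat adaptive step sizes, restarts, or unbounded domains, where dual infeasibility can occur.

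## Appendix A. Proof of Lemma 1

We use the matrix from [1, Lem. 2],
$$
M=\begin{bmatrix}\frac1\alpha I-P&-H^\top\\-H&\frac1\beta I\end{bmatrix}.
$$
Since $(1/\alpha-\mu)/\beta>L^2$, its eigenvalues lie in $[1/C,C]$. Define
$$
\zeta^i=(\xi^i,\eta^i),\quad y^i=(z^i,w^i),\quad d^i=y^i-\zeta^{i-1},\quad v=(0,\beta r),\quad x^i=d^i-v,
$$
and write $Mx^i=(a^i,e^i)$. Then $\zeta^i=\zeta^{i-1}+\rho d^i$, and
$$
y^{i+1}-y^i=d^{i+1}+(\rho-1)d^i=\rho v+x^{i+1}+(\rho-1)x^i. \tag{9}
$$

**Basic inequalities.** Let $F(z)=f(z)-\beta\langle r,H(z-z^\star)\rangle$. The optimality conditions of the two projections in (4) are
$$
\begin{gathered}
\langle\nabla F(z^i)+H^\top w^i+a^i,z-z^i\rangle\ge0\quad\text{for all }z\in\mathbb D,\\
r+e^i=Hz^i-g-\nu^i,\qquad\nu^i\in\mathbb K,\qquad\langle\nu^i,w^i\rangle=0.
\end{gathered}
$$
Let $\gamma_i=\langle x^i,v\rangle_M=\beta\langle e^i,r\rangle$. We have $r+e^i\in\mathbb S$ and $H(z^i-z^\star)=e^i+\nu^i-\nu^\star$. Therefore (3) and its consequences give
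$$
\gamma_i\ge0,\qquad F(z^i)\ge f_{\min}-\gamma_i. \tag{10}
$$

Let $\Lambda_i=F(z^i)+\langle e^i,w^i\rangle$. This is a Lagrangian with the linear term $\langle r,w^i\rangle$ removed; the same shift is applied to the dual function in [9]. For $z\in\mathbb D$ and $s\in Hz-g-\mathbb K$, we have $\langle H(z-z^i),w^i\rangle\le\langle s-r-e^i,w^i\rangle$. Convexity of $F$ then gives
$$
\Lambda_i\le F(z)+\langle s-r,w^i\rangle+\langle a^i,z-z^i\rangle. \tag{11}
$$
The choices $(z,s)=(z^\star,r)$ and $(z,s)=(z^l,r+e^l)$ yield
$$
\Phi_i:=\Lambda_i+\langle a^i,z^i-z^\star\rangle\le f(z^\star)\le f_{\min}+V, \tag{12}
$$
$$
\Lambda_l-\Lambda_i\ge\langle e^l,w^l-w^i\rangle-\langle a^i,z^l-z^i\rangle. \tag{13}
$$

Adding (13) for the pairs $(i,i+1)$ and $(i+1,i)$ gives $\langle d^{i+1}-d^i,y^{i+1}-y^i\rangle_M\le0$. Set
$$
E_i=\|d^i\|_M^2-\|v\|_M^2=\|x^i\|_M^2+2\gamma_i.
$$
By (9), the preceding inequality is equivalent to
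$$
\|x^{i+1}-x^i\|_M^2\le\tfrac{\rho}{2-\rho}(E_i-E_{i+1}). \tag{14}
$$
Thus $E_i$ is nonincreasing. Since $\|d^1\|\le R+\beta(B+LR)$ and $\delta\le B$, the quantities $E_i$, $\|d^i\|$ and $\|x^i\|$ are at most $C$.

**A lower bound on $\Phi_i$.** Let $p^i=\zeta^i-(z^\star,0)-i\rho v$. Then $\|p^0\|\le R$ and $p^i=p^{i-1}+\rho x^i$. Also,
$$
\Phi_i=F(z^i)+\langle x^i,y^i-(z^\star,0)\rangle_M=F(z^i)+\langle x^i,p^{i-1}+x^i\rangle_M+(1+(i-1)\rho)\gamma_i.
$$
Using (10), (12) and $\rho\le2$, we obtain
$$
\tfrac1{2\rho}\big(\|p^i\|_M^2-\|p^{i-1}\|_M^2\big)\le\Phi_i-f_{\min}\le f(z^\star)-f_{\min}. \tag{15}
$$
Let $\Psi_i=\Lambda_i+2\langle a^i,z^i-z^\star\rangle$, so that $|\Psi_i-\Phi_i|\le C$. Summing (15) gives
$$
\sum_{i=1}^ki(\Psi_{i+1}-\Psi_i)=k\Psi_{k+1}-\sum_{i=1}^k\Psi_i\le Ck. \tag{16}
$$

**Decay of $E_i$.** Inequality (13) with $l=i+1$ can be written as
$$
\Lambda_{i+1}-\Lambda_i\ge\langle x^{i+1},y^{i+1}-y^i\rangle_M-\langle a^i+a^{i+1},z^{i+1}-z^i\rangle.
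$$
Consequently,
$$
\begin{aligned}
\Psi_{i+1}-\Psi_i&\ge\langle x^{i+1},y^{i+1}-y^i\rangle_M+\langle a^{i+1}-a^i,z^{i+1}+z^i-2z^\star\rangle\\
&\ge\rho\gamma_{i+1}+\rho\|x^{i+1}\|_M^2-C\|x^{i+1}-x^i\|_M\\
&\ge\tfrac12E_{i+1}-C\sqrt{E_i-E_{i+1}}.
\end{aligned}
$$
The second line uses (9) and the bounds on $x^{i+1}$ and $\operatorname{diam}\mathbb D$. The third uses (14).

Let $X=\sum_{i=1}^kiE_{i+1}$. Summation by parts gives $\sum_{i=1}^ki^2(E_i-E_{i+1})\le E_1+3X$. By (16) and the Cauchy–Schwarz inequality,
$$
X\le Ck+C\sqrt{k(1+X)},
$$
so $X\le Ck$. Since $X\ge k(k+1)E_{k+1}/2$, we conclude that $E_i\le C/i$. Hence
$$
\|x^i\|+\|a^i\|+\|e^i\|\le C/\sqrt i,\qquad\gamma_i\le C/i. \tag{17}
$$
The lemma follows from (9). ∎

## Appendix B. Proof of Lemma 2

We keep the notation of Appendix A and let $S^i=e^1+\cdots+e^i$. The second block of the identity $M(p^i-p^0)=\rho\sum_{l\le i}Mx^l$ reads
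$$
\eta^i-i\tau r-\beta H(\xi^i-\xi^0)=\tau S^i.
$$
Since $\zeta^i-y^i=(\rho-1)d^i$ is bounded and $z^i\in\mathbb D$, it follows that
$$
\|w^i-i\tau r-\tau S^i\|\le C. \tag{18}
$$

Set $\varepsilon_i=i^{-1/2}$ for $i\ge1$. For $i\le0$, set $\varepsilon_i=0$, $S^i=0$ and $\Lambda_i=f_{\min}$. For all $i,l\ge1$,
$$
\tau\langle e^i,S^i-S^{i-l}\rangle\le\Lambda_i-\Lambda_{i-l}+C(\varepsilon_i+\varepsilon_{i-l}).
$$
For $i>l$, this follows from (13), (17), (18) and $\langle e^i,r\rangle\ge0$. For $i\le l$, use the definition of $\Lambda_i$ and (10) in place of (13).

By (12) and (17), $\Lambda_i\le f_{\min}+V+C\varepsilon_i$ for every integer $i$. Summing over $1\le i\le k$ and telescoping, we get
$$
\tau\sum_{i=1}^k\langle e^i,S^i-S^{i-l}\rangle\le lV+C\sqrt k. \tag{19}
$$

We now sum over the lag $l$, as in the proof of van der Corput's inequality. For a positive integer $N$,
$$
\begin{aligned}
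\sum_{l=1}^N\sum_{i=1}^k\langle e^i,S^i-S^{i-l}\rangle
&=\sum_{1\le i'\le i\le k}\max\{N-(i-i'),0\}\,\langle e^i,e^{i'}\rangle\\
&\ge\frac12\sum_I\Big\|\sum_{i\in I\cap[1,k]}e^i\Big\|^2
\ge\frac{N^2\|S^k\|^2}{2(k+N)}.
\end{aligned}
$$
Here $I$ runs over the $k+N-1$ sets of $N$ consecutive integers that meet $[1,k]$. The first inequality drops half of each diagonal term. The second is the Cauchy–Schwarz inequality, since the inner sums add up to $NS^k$. Together with (19), this gives
$$
\tau\|S^k\|^2\le(k+N)\big(V+C\sqrt k/N\big).
$$
For $N=\lceil k^{3/4}\rceil$, the right side is at most $Vk+Ck^{3/4}$. The first estimate in (5) now follows from (18).

For the second estimate, (17) and the first estimate give
$$
\langle e^k,w^k\rangle\ge\langle e^k,w^k-k\tau r\rangle\ge-C,
$$
so $\Lambda_k\ge f_{\min}-C$. Also, $F\le f_{\min}+C$ on $\mathbb D$. Taking $s=Hz-g$ in (11) and minimizing over $z$ gives
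$$
\phi(w^k)\ge\langle r,w^k\rangle-C\ge k\tau\delta^2-C\delta\sqrt k-C.\qquad∎
$$

## Appendix C. Proof of Theorem 1

By (5), $\phi(w^k)\ge k\tau\delta^2/2$ once $k\delta^2$ exceeds a constant. Since $w^k\in\mathbb K^\circ$, this proves (a).

Let $\hat w=\pi_{\mathbb K^\circ}[w^k-w^j]$. We have
$$
w^k-w^j-\big(1-\tfrac jk\big)w^k=\tfrac jk(w^k-k\tau r)-(w^j-j\tau r).
$$
The projection is nonexpansive and fixes $(1-j/k)w^k$. Hence (5) and the Lipschitz bound on $\phi$ imply
$$
\phi(\hat w)\ge\big(1-\tfrac jk\big)\phi(w^k)-B\big(1+\sqrt{j/k}\big)\sqrt{\tau Vj}\,\big(1+Cj^{-1/4}\big). \tag{20}
$$

In case (c), we have $k\ge k^\star(j)$, so $k\delta^2\ge\sqrt j/C$. Then (5) gives $\phi(w^k)\ge k\tau\delta^2(1-Cj^{-1/4})$. Since $B\sqrt{\tau Vj}=\tau\delta^2k^\star(j)$, inequality (20) becomes
$$
\frac{\phi(\hat w)}{\tau\delta^2(1+\sqrt{j/k})}\ge(k-\sqrt{jk})(1-Cj^{-1/4})-k^\star(j)(1+Cj^{-1/4}).
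$$
The right side is positive if $j_0$ is large enough.

For (b), suppose that $k\delta^2\ge A\sqrt j$ for a sufficiently large constant $A$. If $j\le k/2$, then (20) gives $\phi(\hat w)\ge k\tau\delta^2/4-C\sqrt j>0$. If $j>k/2$, then $\delta^2\ge A/(2\sqrt j)$. Lemma 1 and $r\in\mathbb K^\circ$ give $\|\hat w-(k-j)\tau r\|\le C(k-j)/\sqrt j$. Therefore $\phi(\hat w)\ge(k-j)(\tau\delta^2-C/\sqrt j)>0$. ∎

## Appendix D. Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Introduce the scalars
$$
x^i=1+\xi^i/\ell,\qquad\hat z^i=1+z^i/\ell,\qquad y^i=\alpha u(\eta^i-T\tau u)/\ell^2.
$$
Iteration (4) becomes
$$
\begin{gathered}
\hat z^{i+1}=\pi_{[0,1]}[x^i-y^i],\qquad x^{i+1}=(1-\rho)x^i+\rho\hat z^{i+1},\\
y^{i+1}=y^i+\rho b(2\hat z^{i+1}-x^i),\qquad\alpha u(w^{i+1}-T\tau u)/\ell^2=y^i+b(2\hat z^{i+1}-x^i),
\end{gathered}
$$
with $(x^0,y^0)=(1,-T\rho b)$. While $y^i\le0$, we have $\hat z^{i+1}=x^{i+1}=1$. This proves (a) and gives $(x^T,y^T)=(1,0)$.

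Let $\theta\in(0,\pi/4]$ satisfy $\sin^2\theta=b$. A step with inactive projection multiplies the complex number $(x-y)+\mathrm i\,y\cot\theta$ by
$$
\lambda=1-\rho\sin^2\theta+\mathrm i\rho\sin\theta\cos\theta=e^{\mathrm i\theta}\big(\cos\theta+\mathrm i(\rho-1)\sin\theta\big).
$$
We have $|\lambda|\le1$ and $\omega:=\arg\lambda\in[\theta,2\theta]$. Let $l_0=\lceil\pi/(2\omega)\rceil\le1+2/\sqrt b$. For $0\le l<l_0$ we have $\operatorname{Re}\lambda^l\in(0,1]$, so the projection is inactive. Therefore
$$
x^{T+l}-y^{T+l}=\operatorname{Re}\lambda^l,\qquad y^{T+l}=\tan\theta\,\operatorname{Im}\lambda^l\ge0\qquad(0\le l\le l_0).
$$

The angle $\psi=l_0\omega-\theta$ satisfies $|\psi-\pi/2|\le\theta$. At index $T+l_0$, we thus have
$$
(1-b)|x|=|\lambda|^{l_0}\cos\theta\,|\cos\psi|\le|\lambda|^{l_0}\sin\theta\sin\psi=y-bx.
$$
Whenever $(1-b)|x|\le y-bx$, we have $x-y\le0$, so the next value of $\hat z$ is zero. That step leaves $y-bx$ unchanged and multiplies $x$ by $1-\rho$. The inequality therefore persists. It follows that $w^i$ is constant for $i\ge T+l_0+1$, which proves (c). The inequality also implies $y\ge(1-2b)|x|\ge0$, which completes the proof of (b). ∎

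**Proof of Lemma 4.** Set
$$
T=\lceil\chi^2J\rceil,\qquad\vartheta=(T/N)^{1/4},\qquad u=\sqrt{\frac{V}{\tau T(1+\vartheta^2)}},\qquad\ell=\frac{(\chi-\chi^2)R}{2}.
$$
Take the product of $\mathcal R(u,T,\ell)$ and $\mathcal R(\vartheta^3u,N,\ell)$. Append an idle variable with
$$
\bar z=\frac{\chi^2B}{L},\qquad a=\frac{\chi^2L}{\sqrt{1+\vartheta^2}}\,(1,-\vartheta).
$$
The problem is feasible, and its objective range is $T\tau u^2+N\tau\vartheta^6u^2=V$. Using $B\le LR$, we have
$$
\|H\|\le\chi^2L+u/\ell,\qquad\operatorname{diam}\mathbb D\le\chi^2R+2\ell=\chi R,\qquad\max_{\mathbb D}\|Hz-g\|\le\chi^4B+2u.
$$
Since $u=\Theta(J^{-1/2})$ uniformly in $N$, the required bounds hold and Lemma 3 applies when $J$ is large.

For $0\le i\le N$, Lemma 3 gives
$$
\eta_1^i-\vartheta\eta_2^i\ge\tau u\big(\min\{i,T\}-iT/N\big)\ge0.
$$
The idle variable therefore does not affect $w^1,\ldots,w^N$.

The component $w_1^i$ is constant from an index $T+O(\sqrt J)$ on, and this index is at most $J$ when $J$ is large. Thus $w^{i+1}-w^i=\tau h$ for $J\le i<N$, where $h=(0,\vartheta^3u)$. Finally,
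$$
\phi(h)\le\bar z\langle a,h\rangle=-\frac{\chi^4B\vartheta^4u}{\sqrt{1+\vartheta^2}}=-\chi^4\,\frac{B\sqrt{VT/\tau}}{N+\sqrt{TN}}.
$$
Since $\chi^2J\le T\le J$, this implies (7). ∎

## Appendix E. Proof of Lemma 5

For a real number $T>0$, let $s=(\tau T)^{-1/2}$ and consider
$$
\mathcal Q(T):\qquad\text{minimize }\tfrac12z^2\quad\text{subject to }s(z+1)=0,\quad z\in[-2,1].
$$
Let $X^i=(1+\xi^i,\,1-s\eta^i)$, so that $X^0=(1,1)$. As long as the projection is inactive,
$$
1+z^{i+1}=(1-\alpha)X^i_1+\alpha X^i_2,\qquad
X^{i+1}=\begin{bmatrix}1-\rho\alpha&\rho\alpha\\-(1-2\alpha)/T&1-2\alpha/T\end{bmatrix}X^i.
$$

At $1/T=0$, this matrix has the simple eigenvalue $1$, with right eigenvector $(1,1)$ and left eigenvector $(0,1)$. Its other eigenvalue is $1-\rho\alpha$, which lies in $(-1,1)$ because $\alpha<1/\mu\le1$. Simple eigenvalues and their spectral projectors depend smoothly on $1/T$. For large $T$, the dominant eigenvalue is therefore $\lambda=1-1/T+O(T^{-2})$, and
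$$
X^i=\lambda^i\big((1,1)+O(1/T)\big)\quad\text{uniformly in }i\ge0.
$$
In particular, $z^{i+1}\in[-1,1]$, so the projection is never active.

It follows that $\eta^{i+1}-\eta^i=\tau s\lambda^i(1+O(1/T))$. Also, $w^i=\frac1\rho\eta^i+(1-\frac1\rho)\eta^{i-1}$. For large $T$, the increments $\eta^{i+1}-\eta^i$ with $i\ge0$ and $w^{i+1}-w^i$ with $i\ge1$ therefore lie in
$$
\Big[\tfrac12\sqrt{\tau/T}\,e^{-2i/T},\ \ 2\sqrt{\tau/T}\,e^{-i/(2T)}\Big]. \tag{21}
$$

Now let $T=J/A$, where $A=32\cdot900$, and let $\vartheta=\frac1{30}\sqrt{T/N}$. Take the product of $\mathcal Q(T)$ and $\mathcal Q(N)$, and append an idle variable with $\bar z=1$ and $a=\frac L2(1,-\vartheta)$. For large $J$, we have $\|H\|\le L$, and (21) applies to both factors.

Write $U=\sqrt{\tau T}/N$. Since $2e^2<15$, for $0\le i\le N$ we have
$$
\eta^i_1\ge\tfrac1{15}\sqrt{\tau/T}\,\min\{i,T\}\ge\tfrac1{15}iU\ge\vartheta\eta^i_2.
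$$
So the idle variable does not affect $w^1,\ldots,w^N$.

Let $J\le j<k$ and $N/2\le k\le N$. By (21),
$$
\vartheta(w_2^k-w_2^j)\ge\tfrac1{450}(k-j)U.
$$
On the other hand, $e^{-i/(2T)}\le4T^2/i^2\le8T^2/(i(i+1))$. Summing over $j\le i<k$ gives
$$
w_1^k-w_1^j\le16\sqrt{\tau T}\,\frac{T(k-j)}{jk}\le\frac{32}{A}(k-j)U=\tfrac1{900}(k-j)U.
$$
Hence $\phi(w^k-w^j)\le\langle a,w^k-w^j\rangle\le-L(k-j)U/1800$, as required. ∎

## Appendix F. Proof of Theorem 2

Apply Lemma 4 with $\chi^5=1-\epsilon$, $J=j$ and $N=k$, and take the product with $\mathcal I(\delta)$. This problem has margin $\delta$. The inequalities $j<k\le k^\star(j)$ imply $\delta\le Cj^{-1/4}$. Since $\chi<1$, the product belongs to $\mathcal C(\delta)$ when $j_0$ is large enough.

The space $\mathbb W_{j,k}$ is the line spanned by $\bar h=(h,\delta)$. By (6) and (7),
$$
\phi(\bar h)\le\delta^2-\delta^2\,\frac{(1-\epsilon)k^\star(j)}{k+\sqrt{jk}}\le0.
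$$
Also $\phi(-\bar h)\le-\delta^2$, because the first factor is feasible. Positive homogeneity of $\phi$ now gives (a).

For (b), let $\Pi$ be the orthogonal projector onto this line, and let $Q=2\Pi-I$. Form a second problem by replacing $(H,g)$ with $(QH,Qg)$. Since $Q$ is orthogonal and $\mathbb K=\{0\}$, the second problem belongs to $\mathcal C(\delta)$. It has the same primal iterates, and its dual iterates are $Qw^i$. The differences for $j\le i<k$ agree because $Q\bar h=\bar h$.

Suppose that $w$ is a proof for both problems. In terms of the first problem, this means $\phi(w)>0$ and $\phi(Qw)>0$. Since $\Pi w=(w+Qw)/2$, concavity gives $\phi(\Pi w)>0$. This contradicts (a). ∎

## Appendix G. Proof of Theorem 3

In this appendix, constants may also depend on $\sigma$ and $\kappa$. In case (a) we use Lemma 4 with $\chi=\frac12$, and in case (b) we use Lemma 5. Let $j_0$ be the threshold of the relevant lemma.

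For a power of two $N\ge2$, let $J_N=\lceil\kappa(N/2)^\sigma\rceil<N$. Fix a power of two $N_0\ge2$ such that $J_N\ge j_0$ for all $N>N_0$. Assign each pair with $\kappa k^\sigma\le j<k$ to the smallest power of two $N\ge\max\{k,N_0\}$. If $N>N_0$, then $j\ge J_N$ and $N/2<k\le N$.

For $N>N_0$, let $\mathcal P_N$ be the problem given by the lemma with $J=J_N$. We define $\mathcal P_{N_0}$ separately.

- In case (a), take $\mathcal R(u,N_0,1)$ with a small fixed $u\le L$, and enlarge its interval to $[-2,0]$. By Lemma 3(a), the first $N_0$ iterations do not change. Thus $w^{i+1}-w^i=\tau u$ for $1\le i<N_0$, while now $\phi(\tau u)=-\tau u^2$.
- In case (b), take $\mathcal Q(T)$ with a large fixed $T$. By (21), its differences for $1\le i<N_0$ exceed a positive constant. Moreover, $\phi(w)=-sw$ for $w\ge0$.

Every $\mathcal P_N$ is feasible and has $\|H\|\le L$. Its diameter, maximal residual and objective range are at most $C$. There is also $c_1>0$ such that, on $\mathcal P_N$, every pair assigned to $N$ satisfies
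$$
\phi(w^k-w^j)\le-c_1(k-j)N^{\sigma/2-1}.
$$

Let $K=c\,\delta^{-4/(2-\sigma)}$, with $\delta$ so small that $K\ge N_0$. For each power of two $N\in[N_0,2K]$, scale $\mathcal P_N$ by $t_N$, where
$$
t_N^2=2\tau\delta^2N^{1-\sigma/2}/c_1.
$$
Take the product of these scaled problems and $\mathcal I(\delta)$. It has margin $\delta$ and $O(\log(1/\delta))$ variables. The numbers $t_N^2$ form a geometric sequence, so
$$
\sum_Nt_N^2\le C\delta^2K^{1-\sigma/2}=Cc^{1-\sigma/2}.
$$
The product therefore belongs to $\mathcal C(\delta)$ if we first choose $c$ small and then take $\delta$ small.

Consider a pair $(j,k)$ as in (8), assigned to $N$. The factor $\mathcal I(\delta)$ contributes $(k-j)\tau\delta^2$ to $\phi(w^k-w^j)$. The scaled factor $\mathcal P_N$ contributes at most $-2(k-j)\tau\delta^2$. All other factors are feasible and contribute at most zero. This proves (8).

It remains to treat the span in case (a). Let $w=\sum_{i=j}^{k-1}\omega_i(w^{i+1}-w^i)$ with arbitrary real $\omega_i$, and let $\Omega=\sum_i\omega_i$. On the two factors $\mathcal P_N$ and $\mathcal I(\delta)$, the differences are constant for $j\le i<k$. The corresponding components of $w$ are therefore $\Omega$ times a single difference. If $\Omega\ge0$, the preceding computation gives $\phi(w)\le-\Omega\tau\delta^2\le0$. If $\Omega<0$, then $\mathcal I(\delta)$ contributes a negative amount and every other factor contributes at most zero. In neither case is $w$ a proof. ∎

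## References

[1] Y. Yu, P. Elango, B. Açıkmeşe, and U. Topcu, "Extrapolated proportional-integral projected gradient method for conic optimization," arXiv:2203.04188, 2022.

[2] Y. Yu and U. Topcu, "Proportional-integral projected gradient method for infeasibility detection in conic optimization," arXiv:2109.02756, 2021.

[3] L. Condat, "A primal–dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms," *J. Optim. Theory Appl.*, vol. 158, pp. 460–479, 2013.

[4] A. Chambolle and T. Pock, "On the ergodic convergence rates of a first-order primal–dual algorithm," *Math. Program.*, vol. 159, pp. 253–287, 2016.

[5] G. Banjac, P. Goulart, B. Stellato, and S. Boyd, "Infeasibility detection in the alternating direction method of multipliers for convex optimization," *J. Optim. Theory Appl.*, vol. 183, pp. 490–519, 2019.

[6] Y. Liu, E. K. Ryu, and W. Yin, "A new use of Douglas–Rachford splitting for identifying infeasible, unbounded, and pathological conic programs," *Math. Program.*, vol. 177, pp. 225–253, 2019.

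[7] D. Applegate, M. Díaz, H. Lu, and M. Lubin, "Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming," arXiv:2102.04592, 2021.

[8] J. Park and E. K. Ryu, "Accelerated infeasibility detection of constrained optimization and fixed-point iterations," in *Proc. Int. Conf. Mach. Learn.*, 2023.

[9] R. Andrews, J. Carpentier, and A. Taylor, "Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms," arXiv:2506.22428, 2025.

[10] K. Sakabe, "Nesterov's accelerated gradient for unbounded convex functions finds the minimum-norm point in the dual space," arXiv:2602.08618, 2026.

[11] M. Hough and S. A. Vavasis, "Ellipsoid separation in data-dependent time via infimal displacement vectors," arXiv:2610.33902, 2026.

[12] G. Braun, S. Pokutta, and R. Weismantel, "Alternating linear minimization: inspired by von Neumann's alternating projections," arXiv:2212.02933, 2022.

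[13] T. Liu and H. Lu, "A new crossover algorithm for LP inspired by the spiral dynamic of PDHG," preprint, 2024.
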